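# Reinforcement Learning from Batched Human Feedback without Reward Inference: Optimal Sample Complexity and Bonus-Free Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider exact policy identification in an episodic Markov decision process (MDP) whose only feedback is a comparison between two batches of $M$ trajectories. For $S$ states, $A$ actions and horizon $H$, Zhang, Wei and Ying (2024) proved a bound of $\tilde{\mathcal O}\big(H^3SA^3M\log(1/\delta)/(p^2\overline\Delta_{\min}^2)\big)$ episodes, where $p$ is the smallest reachability of a state and $\overline\Delta_{\min}$ is the smallest preference gap. Under their assumptions, we show that the minimax sample complexity is

$$\tilde\Theta\left(\frac{HSAM}{p\,\overline\Delta_{\min}^2}\log\frac1\delta\right).$$

We first give a model-free algorithm whose instance-dependent bound improves theirs on every instance, up to logarithmic factors. It is minimax optimal up to a constant as $\delta\to0$. Its main new component is a multiplicative Q-learning rule that follows a shrinking set of target states without an exploration bonus. A variant that estimates transitions attains the minimax rate at every confidence level. Neither algorithm infers rewards.

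## 1 Introduction

In reinforcement learning (RL), an agent improves its behavior using a numerical reward. For tasks such as training language models, a good reward is hard to write down, while people can readily say which of two behaviors they prefer. Reinforcement learning from human feedback (RLHF) usually fits a reward model to these preferences and then optimizes it (Christiano et al., 2017). Xu et al. (2020) and Zhang, Wei and Ying (2024) showed that tabular MDPs allow a direct approach: work backward from the last step, and let actions duel at each state.

**Cost of Direct Learning:** To our knowledge, the best guarantee for batched comparisons is Theorem 1 of Zhang, Wei and Ying (2024). Their algorithm BSAD finds the optimal policy, with probability $1-\mathcal O(\delta)$, in

$$\tilde{\mathcal O}\left(\sum_{h=1}^H X_h\log\frac1\delta\right)\text{ episodes},\qquad X_h=\frac{SA^3h^2M}{\min_{s,a}\,[\overline\Delta_h(s,a)\,p_h(s)]^2}.\tag{1}$$

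Here $\overline\Delta_h(s,a)$ is a preference gap and $p_h(s)$ is the largest probability of reaching $s$ at step $h$. No lower bound accompanies (1). Which of its factors are necessary?

| Algorithm | Episodes | Type |
|---|---|---|
| BSAD (Zhang, Wei and Ying, 2024) | $H^3SA^3M/(p^2\overline\Delta_{\min}^2)$ | model-free |
| NAD (Theorem 1) | $HSAM/(p\overline\Delta_{\min}^2)+H^3SA/p$ | model-free |
| NAD-MB (Theorem 2) | $HSAM/(p\overline\Delta_{\min}^2)$ | model-based |
| Lower bound (Theorem 3) | $HSAM/(p\overline\Delta_{\min}^2)$ | any |

*Table 1: Worst-case forms of the bounds, omitting $\log(1/\delta)$ and other logarithms.*

**Contributions:** We propose the model-free algorithm *Navigate and Duel* (NAD). Its leading term is governed by the best way to distribute visits among the states of each step. In worst-case form, this term is smaller than (1) by a factor $H^2A^2/p$. The bound holds in expectation as well as with high probability. We then reduce the additive cost of learning to navigate by estimating transitions, and we prove a matching lower bound.

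**Comparison to Al-Marjani et al. (2023):** One could also improve (1) by combining a sharper dueling routine with CovGame, their algorithm for collecting prescribed numbers of visits. CovGame estimates the transition kernel and takes the visit requirements as input. Applied to step $h$, its bound has an additive term of order at least $S^2Ah^2/p_h$, where $p_h=\min_sp_h(s)$. Our model-free rule needs neither the kernel nor the requirements, and its additive term is $\tilde{\mathcal O}(SAh^2/p_h)$. Our model-based rule pays $\tilde{\mathcal O}(SAH/p)$ for all steps together. Appendix A discusses further work and identifies the ideas we borrow.

## 2 Preliminaries

We use the model of Zhang, Wei and Ying (2024).

**Episodic MDP:** The state set $\mathcal S$ has size $S$, the action set $\mathcal A$ has size $A\ge2$, and episodes last $H$ steps. An episode starts at $s_1\sim\mu_0$ and evolves by $s_{h+1}\sim P_h(\cdot\mid s_h,a_h)$. The learner sees states and actions, but knows neither $\mu_0$ nor $P$. We call $\tau_{h:H}=(s_j,a_j)_{j=h}^H$ a *suffix*.

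**Trajectory Reward Model:** An unknown function $f$ assigns a value in $[0,D]$ to each partial trajectory. It need not be additive. Put $V_h^\pi(s)=\mathbb E^\pi[f(\tau_{h:H})\mid s_h=s]$, and define $Q_h^\pi(s,a)$ by also fixing $a_h=a$.

**Assumption 1.** A deterministic Markov policy $\pi^*$ maximizes $V_h^\pi(s)$ at all $(h,s)$ simultaneously, and the optimal actions are unique.

**Human Feedback:** Shown two batches of partial trajectories, an oracle names the batch with the larger average of $f$. Ties are resolved by any fixed, possibly randomized, rule.

**Problem Formulation:** An algorithm is *$\delta$-PAC* if it stops almost surely and its output satisfies $\mathbb P(\hat\pi=\pi^*)\ge1-\delta$. Its sample complexity $K$ is the number of episodes it uses.

## 3 Main Results for Episodic MDPs

Fix a batch size $M$. The first two definitions are those of Zhang, Wei and Ying (2024).

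**Definition 1 (Probability Gap).** For $a\ne\pi_h^*(s)$, draw $2M$ independent suffixes from $(h,s)$. Let $\tau_0^1,\dots,\tau_0^M$ follow $\pi^*$, and let $\tau_1^1,\dots,\tau_1^M$ take $a$ and then follow $\pi^*$. Set

$$\overline\Delta_h(s,a)=\mathbb P\Big(\sum_if(\tau_0^i)>\sum_if(\tau_1^i)\Big)-\frac12 .$$

The smallest of these numbers is $\overline\Delta_{\min}$.

**Definition 2 (Reachability).** Let $p_h^\pi$ be the law of $s_h$ under $\pi$. Set $p_h(s)=\max_\pi p_h^\pi(s)$, $p_h=\min_sp_h(s)$ and $p=\min_hp_h$.

The remaining hypotheses of (1) are the following, and we keep them.

**Assumption 2.** $p>0$ and $\overline\Delta_{\min}>0$.

The second inequality says that each optimal action is a Condorcet winner.

**Definition 3 (Coverage Cost).** Let $\Omega_h$ be the convex hull of the laws $p_h^\pi$ of deterministic Markov policies. It contains the law of $s_h$ under every randomized, history-dependent policy. Define

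$$C_h(s)=\sum_{a\ne\pi_h^*(s)}\frac{M}{\overline\Delta_h(s,a)^2},\qquad \varphi_h=\min_{\rho\in\Omega_h}\max_s\frac{C_h(s)}{\rho(s)},$$

$$\Gamma_h=\min\Big\{\varphi_h\log\frac e{p_h},\ \sum_s\frac{C_h(s)}{p_h(s)}\Big\}.$$

Thus $\varphi_h$ is the number of episodes that a planner who knows the MDP needs in order to visit each $(h,s)$ an expected $C_h(s)$ times.

### 3.1 Algorithm for Episodic RLHF

NAD takes parameters $0<\delta\le\beta\le1$. The first controls the error probability, and the second controls the probability of running for a long time.

**Algorithm 1: NAD.** For $T=2,4,8,\dots$, start the following *run* from scratch. Abandon it if it has not returned after $T$ episodes.

1. Set $\lambda=\log(SAHT^3/\delta)$ and $\iota=\log(SAHT^3/\beta)$.
2. For $l=H,\dots,1$, perform *phase $l$*. Set $U=\mathcal S$, $\eta=1/(l(1+\iota))$, and $J_h\equiv1$ for $h<l$. Start a copy of Algorithm 2 at each $(l,s)$. While $U\ne\emptyset$, play an episode as follows.
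   - Write $W_h(s)=\max_aJ_h(s,a)$ for $h<l$, and $W_l(s)=\mathbf 1\{s\in U\}$.
   - At each step $h<l$, play $a_h\in\arg\max_aJ_h(s_h,a)$, observe $s_{h+1}$, and update
   $$J_h(s_h,a_h)\leftarrow J_h(s_h,a_h)\exp\big(\eta\,[W_{h+1}(s_{h+1})-J_h(s_h,a_h)]\big).\tag{2}$$
   - If $s_l\in U$, play the action requested by the copy at $(l,s_l)$, follow $\hat\pi$ afterward, and give that copy the suffix. If it returns an action, store the action as $\hat\pi_l(s_l)$ and delete $s_l$ from $U$.
   - If $s_l$ was not in $U$, finish the episode arbitrarily.
3. Return $\hat\pi$.

**Algorithm 2: Knockout and Verify.** A *duel* between two actions requests $M$ fresh suffixes for each and queries the oracle once. Let $\nu=\lceil\log_2A\rceil$. For $b=A,2A,4A,\dots$, perform the following round.

1. Hold $\lceil8\iota\rceil$ knockout tournaments, each starting with all actions. While $m>1$ actions survive, pair them uniformly at random, with one bye if $m$ is odd. Each pair duels $\lceil b\nu/m\rceil$ times, and an action with the most wins advances. Nominate a most frequent champion $\hat a$.
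2. For each $a\ne\hat a$ in turn, duel $\hat a$ against $a$ until the number $w$ of wins of $\hat a$ in these $n\ge1$ duels satisfies $w\ge n/2+\sqrt{n\lambda/2}$. If all these tests finish within $3\lambda b$ duels in total, return $\hat a$. Otherwise end the round at that limit.

**Backward Action Dueling:** As in BSAD, the later steps are settled first, so duels compare actions under the optimal continuation. The tournaments avoid keeping statistics for all pairs of actions. Apart from the batches awaiting comparison, NAD stores $\mathcal O(SAH)$ numbers.

**Bonus-Free Exploration:** Rule (2) has two useful properties. First, the changes in $\log J$ telescope along an episode, so total overestimation is bounded by a potential. Second, $J$ stays above a constant multiple of the best probability of reaching $U$. Deleting states only lowers that probability, so the table remains valid when $U$ changes. The proof needs no union bound over the $2^S$ possible target sets.

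### 3.2 Theoretical Results

Let

$$L=\log\frac{SAHM\log(e/\delta)}{p\,\overline\Delta_{\min}},\qquad L_\beta=L+\log\frac1\beta .$$

In our bounds, $\mathcal O$ hides absolute constants and $\tilde{\mathcal O}$ also hides powers of $L$.

**Theorem 1.** *Under Assumptions 1 and 2, NAD is $\delta$-PAC. Moreover, $\mathbb E[K]\le B$ and $\mathbb P(K>B)\le\beta$, where*

$$B=\mathcal O\left(\Big(\log\frac1\delta+L_\beta\log^2A\Big)\sum_{h=1}^H\Gamma_h+LL_\beta\sum_{h=1}^H\frac{SAh^2}{p_h}\right).$$

**Proof Roadmap:** Fix a run and put $\Lambda=48(\lambda+3\nu^2\iota)$. We first bound the number of visits that one state needs.

**Lemma 1.** *Suppose Algorithm 2 at $(l,s)$ receives independent suffixes that follow $\pi^*$ after step $l$.*

1. *The probability that it returns a wrong action within $T$ duels is at most $T^2e^{-\lambda}$.*
2. *With probability at least $1-Ae^{-\iota}$, it returns after at most $\Lambda C_l(s)$ suffixes.*

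Next, number the episodes of phase $l$ by $k=1,2,\dots$. Let $U_k$ be the set $U$ at the start of episode $k$, and put

$$R_k=\mathbf 1\{s_l^k\in U_k\},\qquad v_k=\max_\pi p_l^\pi(U_k).$$

A planner who knows the MDP spends $1/v_k$ episodes per visit to $U_k$ on average. Our main lemma says that rule (2) is within a constant factor of this, plus a cost paid once per phase.

**Lemma 2.** *With probability at least $1-SAlTe^{-\iota}$, the number $n$ of episodes played in phase $l$ satisfies*

$$n\le7\sum_{k=1}^n\frac{R_k}{v_k}+\frac{14\,SAl^2\,\iota\log(1+T)}{p_l}.$$

The last step is deterministic.

**Lemma 3.** *If each $(l,s)$ is visited at most $\Lambda C_l(s)$ times while $s\in U$, then $\sum_kR_k/v_k\le\Lambda\Gamma_l$.*

Appendix B proves these lemmas and combines them.

**Improvement over BSAD:** The quantity $X_h$ in (1) satisfies

$$\Gamma_h\le\frac{SAM}{\min_{s,a}\overline\Delta_h(s,a)^2p_h(s)}\le\frac{X_h}{A^2h^2},\qquad \frac{SAh^2}{p_h}\le\frac{p_hX_h}{4A^2M}.$$

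So with $\beta=\delta$, Theorem 1 improves (1) at every step of every instance, up to logarithms. With $\beta=1$, it gives

$$\limsup_{\delta\to0}\frac{\mathbb E[K]}{\log(1/\delta)}=\mathcal O\Big(\sum_h\Gamma_h\Big)=\mathcal O\left(\frac{HSAM}{p\,\overline\Delta_{\min}^2}\right).\tag{3}$$

**Connection to Classical RL:** Let $\Delta_{\min}$ be the smallest value gap $V_h^*(s)-Q_h^*(s,a)$ of a suboptimal action. Take $M=\lceil8D^2/\Delta_{\min}^2\rceil$, as Zhang, Wei and Ying (2024) do. Hoeffding's inequality then gives $\overline\Delta_{\min}\ge1/2-e^{-4}$. For additive rewards in $[0,1]$, we have $D=H$ and $\Delta_{\min}\le1$, so Theorem 1 yields

$$\tilde{\mathcal O}\left(\frac{SAH^3}{p\,\Delta_{\min}^2}\log\frac1\delta\right).$$

The corresponding form of (1) is $\tilde{\mathcal O}\big(SA^3H^5\log(1/\delta)/(p^2\Delta_{\min}^2)\big)$.

## 4 Minimax Optimality for Episodic MDPs

NAD learns to navigate anew in each phase. The variant NAD-MB keeps its navigation data throughout a run, and differs from NAD only in how it chooses actions before step $l$.

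For a triple $z=(h,s,a)$, let $t_z$ count its plays during navigation in the current run, over all phases. Let $n_z$ be the largest power of two not exceeding $t_z$, with $n_z=0$ if $t_z=0$. Let $\hat P_z$ be the empirical law of the first $n_z$ observed successors.

Before each episode, NAD-MB picks a target $x\in U$, sets $W_l(s)=\mathbf 1\{s=x\}$, and computes for $h=l-1,\dots,1$

$$J_h(s,a)=\min\{1,\ \hat P_zW_{h+1}+\iota/n_z\},\qquad W_h(s)=\max_aJ_h(s,a).\tag{4}$$

Here $J_h(s,a)=1$ if $n_z=0$. It then acts greedily with respect to $J$ until step $l$.

**Theorem 2.** *Under Assumptions 1 and 2, the conclusions of Theorem 1 hold for NAD-MB with*

$$B=\mathcal O\left(\Big(\log\frac1\delta+L_\beta\log^2A\Big)\sum_{h,s}\frac{C_h(s)}{p_h(s)}+L^2L_\beta\frac{SAH}p\right).$$

*In particular, $B=\tilde{\mathcal O}\big(HSAM\log(1/\delta)/(p\overline\Delta_{\min}^2)\big)$ for all $\delta\le1/4$.*

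The following lower bounds hold even if the learner knows $f$, and hence for any way of querying the oracle.

**Theorem 3.** *Let $A\ge2$, $M\ge1$ and $\delta\le1/4$.*

*(a) Let $S\ge4$, $H\ge2\lceil\log_AS\rceil+4$, $0<\gamma\le1/4$ and $0<p_0\le1/(2S)$. Suppose an algorithm is $\delta$-PAC on all instances satisfying Assumption 1 with $\overline\Delta_{\min}\ge\gamma$ and $p\ge p_0$. Then on one of these instances,*

$$\mathbb E[K]\ge\frac{HSAM}{4096\,p_0\gamma^2}\log\frac1{2.4\delta}.$$

*(b) Let $S\ge2$ and $h<H$. Fix any $\mu_0,P_1,\dots,P_{h-1}$ under which all states at steps up to $h$ are reachable, and any numbers $\gamma(s,a)\in(0,1/4]$ for $a\ne1$. There is an instance with these dynamics, with gaps $\gamma(s,a)$ at step $h$ and $1/2$ elsewhere, on which every algorithm that is $\delta$-PAC under Assumptions 1 and 2 has*

$$\mathbb E[K]\ge\frac{\varphi_h}{128}\log\frac1{2.4\delta}.$$

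The restriction on $p_0$ is mild, since $p\le\min_s\mu_0(s)\le1/S$ always holds. In the range of part (a), NAD-MB is minimax optimal up to logarithms. So is NAD with $\beta=1$, whenever $M\log(1/\delta)/\gamma^2\ge H^2$, and (3) is optimal up to a constant. Part (b) shows that each individual term $\Gamma_h$ with $h<H$ is necessary up to $\mathcal O(\log(e/p_h))$, whatever the preceding dynamics. Appendix C contains the proofs.

## 5 Conclusion

We determined the minimax sample complexity of policy identification from batched comparisons up to logarithmic factors, and attained it without reward inference. Two questions remain open. One is whether a model-free algorithm can be optimal when $M\log(1/\delta)/\overline\Delta_{\min}^2$ is much smaller than $H^2$. The other is the exact complexity of an individual instance: Theorem 3(b) treats one step at a time and chooses the reward, so it does not establish instance optimality.

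## A Related Work

**Best Policy Identification in RL:** The sum $\sum_h\varphi_h$ is the preference analogue of the gap-visitation complexity of Wagenmaker et al. (2022), and Theorem 3(b) follows the format of their lower bound. The tree and waiting states in Theorem 3(a) adapt Domingues et al. (2021). What we add is a test state whose batched preference gaps can be prescribed exactly for every $M$. See Kone and Jamieson (2026) for recent work on policy identification in standard RL.

**Coverage and Exploration:** Rewarding visits to unfinished states appears in Tarbouriech et al. (2021) and Wagenmaker et al. (2022). Al-Marjani et al. (2023) characterize the cost of coverage by a program like the one defining $\varphi_h$. Charging overestimation to decreases of an optimistic table goes back to real-time search (Korf, 1990; see also Efroni et al., 2019). We have not found rule (2) or Lemma 2 in earlier work. Lemma 3 uses the harmonic-sum argument for greedy set cover (Chvátal, 1979). The doubling counts in (4), and the union bound over their histories, adapt the profile method of Zhang, Chen, Lee and Du (2023) to changing targets.

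**Dueling Bandits:** Up to logarithms, the rate in Lemma 1 is due to Maiti et al. (2024). Saad et al. (2026) refine it using gaps between suboptimal actions. We claim no new rate for dueling bandits. Algorithm 2 combines knockouts, the budget split of sequential halving (Karnin et al., 2013), and verification (Karnin, 2016), and we include its short analysis for completeness. Lemma 2 does not depend on the choice of dueling routine.

**Reinforcement Learning from Human Feedback:** Wang et al. (2023), Zhan et al. (2024) and Pavlovic et al. (2026) obtain guarantees by exploiting a link function between rewards and preferences. The backward dueling scheme we use comes from Xu et al. (2020) and, in batched form, from Zhang, Wei and Ying (2024).

## B Proofs of Results for NAD

Let $\kappa=1-1/e$, and let $\mathbb E_k$ denote expectation given the history before episode $k$. Note that $\lambda\ge\iota\ge1$.

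Ville's inequality states that a nonnegative supermartingale starting at $1$ ever exceeds $e^\iota$ with probability at most $e^{-\iota}$. If $Z_k\in[0,1]$ is determined by the end of episode $k$, then $\mathbb E_ke^{-Z_k}\le1-\kappa\mathbb E_kZ_k\le e^{-\kappa\mathbb E_kZ_k}$. Hence, with probability at least $1-e^{-\iota}$,

$$\kappa\sum_{k\le n}\mathbb E_kZ_k\le\sum_{k\le n}Z_k+\iota\qquad\text{for all }n.\tag{5}$$

For a set $U$ of states at step $l$, let $u_h(s;U)$ be the largest probability of reaching $U$ from $(h,s)$. Thus $u_l(s;U)=\mathbf 1\{s\in U\}$, and for $h<l$,

$$u_h(s,a;U):=\sum_{s'}P_h(s'\mid s,a)\,u_{h+1}(s';U),\qquad u_h(s;U)=\max_au_h(s,a;U).$$

These quantities are nondecreasing in $U$.

Define $g(x)=-\log(1-\kappa x)$ on $[0,1]$. This function is increasing, with $g(0)=0$, $g(1)=1$ and $g(x)\ge\kappa x$. Since $e^{-g}$ is affine,

$$\mathbb E_{s'\sim P_h(\cdot\mid s,a)}\exp\big[g(u_h(s,a;U))-g(u_{h+1}(s';U))\big]=1.\tag{6}$$

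### B.1 Proof of Theorem 1

**Correctness.** For each run and each $(l,s,a)$, draw in advance an infinite independent sequence of suffixes that start with $(s,a)$ at step $l$ and then follow $\pi^*$. Feeding these to Algorithm 2 defines an *ideal copy* at $(l,s)$. By the Markov property, we can couple the run so that each actual copy follows its ideal copy until a wrong action is first stored.

A wrong output therefore requires some ideal copy to err within $T$ duels. By Lemma 1, this has probability at most $SHT^2e^{-\lambda}\le\delta/T$. The sum over $T=2,4,\dots$ is at most $\delta$.

**Length of one run.** Let $T\ge\max\{SAH,12\}$. Each of the following events has probability at most $\beta/T$:

- some ideal copy errs within $T$ duels;
- some ideal copy needs more than $\Lambda C_l(s)$ suffixes, which has probability at most $SAHe^{-\iota}$;
- Lemma 2 fails in some phase, which has probability at most $SAH^2Te^{-\iota}$.

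Outside these events, Lemmas 2 and 3 bound the number of episodes in the run by

$$F(T)=7\Lambda\sum_h\Gamma_h+14\,\iota\log(1+T)\sum_h\frac{SAh^2}{p_h}.$$

If $F(T)<T$, the run therefore returns with probability at least $1-3\beta/T\ge1-\beta/4$.

**Summing over runs.** Let $B_0$ be the expression inside $\mathcal O(\cdot)$ in the theorem. Then $B_0\ge SAH$ and $\log B_0=\mathcal O(L)$. For $T=xB_0$ with $x\ge1$, it follows that $F(T)=\mathcal O((1+\log x)^2B_0)$. So there is an absolute constant $x_0\ge12$ such that $F(T)<T$ whenever $T\ge x_0B_0$.

Let $T^*$ be the first power of two in this range. The runs up to and including $T^*$ use at most $2T^*$ episodes, so $\mathbb P(K>2T^*)\le\beta/4$. Since runs are independent,

$$\mathbb E[K]\le2T^*+\sum_{j\ge1}2^jT^*4^{-j}=3T^*.$$

In particular, NAD stops almost surely. Take $B=3T^*$. ∎

### B.2 Proof of Lemma 1

Write $a^*=\pi_l^*(s)$, $\gamma_a=\overline\Delta_l(s,a)$ and $G=\sum_{a\ne a^*}\gamma_a^{-2}\ge2A$. Given the past, $a^*$ wins a duel against $a$ with probability at least $1/2+\gamma_a$.

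**Part 1.** A wrong nominee can be returned only if it passes its test against $a^*$. For a fixed round and a fixed $n$, Hoeffding's inequality bounds the probability of passing at duel $n$ by $e^{-\lambda}$. Within $T$ duels there are at most $T$ rounds and $T$ values of $n$.

**Part 2.** Consider the first round with $b\ge2G$, if it is reached. It has $b\le4G$.

Suppose $a^*$ is among $m$ survivors of a tournament. It is paired with any given action with probability at most $2/m$. Using Hoeffding's inequality and $e^{-x}\le1/(ex)$, it is eliminated at this stage with probability at most

$$\frac2m\sum_{a\ne a^*}\exp\Big(-\frac{2b\nu\gamma_a^2}m\Big)\le\frac G{eb\nu}\le\frac1{4\nu}.$$

There are $\nu$ stages, so $a^*$ wins each tournament with probability at least $3/4$. It wins a strict majority of the tournaments except with probability $e^{-\lceil8\iota\rceil/8}\le e^{-\iota}$.

Suppose $a^*$ is nominated. At $n=\lceil2\lambda/\gamma_a^2\rceil\le3\lambda/\gamma_a^2$, we have $n\gamma_a\ge2\sqrt{n\lambda/2}$. So the test against $a$ finishes by duel $n$, except with probability $e^{-\lambda}$. The tests then use at most $3\lambda G\le3\lambda b$ duels. Altogether, the round returns with probability at least $1-Ae^{-\iota}$.

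In any round, a tournament stage uses at most $(b\nu+A)/2\le b\nu$ duels, so the round uses at most $3b(\lambda+3\nu^2\iota)$. The values of $b$ up to the round above sum to at most $8G$. Each duel takes $2M$ suffixes, for a total of at most $\Lambda MG=\Lambda C_l(s)$. ∎

### B.3 Proof of Lemma 2

Condition on the history before phase $l$. A superscript $k$ on a table denotes its value at the start of episode $k$. About the sets $U_k$, we use only that they are nonempty, nonincreasing, and known before episode $k$.

**Step 1: A potential.** An update has the form $q'=qe^{\eta(w-q)}$, with $\eta\le1/2$. If $q\in(0,1]$ and $w\in[0,1]$, then

$$0<q'\le qe^{1-q}\le1,\qquad \frac1{q'}\le\frac{e^{\eta q}}q\le\frac1q+2\eta\le\frac1q+1 .$$

By induction, all entries stay in $[1/(1+T),1]$. Define

$$\Phi_k=\frac1\eta\sum_{h<l}\sum_{s,a}\log\frac1{J_h^k(s,a)}.$$

Then $\Phi_1=0$ and

$$0\le\Phi_k\le2SAl(l-1)\,\iota\log(1+T).\tag{7}$$

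The update at step $h$ precedes the update at step $h+1$, and actions are greedy. Therefore

$$\Phi_{k+1}-\Phi_k=\sum_{h<l}\big[W_h^k(s_h^k)-W_{h+1}^k(s_{h+1}^k)\big]=W_1^k(s_1^k)-R_k.\tag{8}$$

**Step 2: Concentration.** Fix $(h,s,a)$ with $h<l$, and let $k_1<k_2<\cdots$ be the episodes in which it is played. Put

$$x_i=g\big(u_h(s,a;U_{k_i})\big),\qquad y_i=g\big(u_{h+1}(s_{h+1}^{k_i};U_{k_i})\big).$$

The set $U_{k_i}$ is known before the transition is drawn. By (6), for each fixed $m$, the process $\exp\sum_{i=m+1}^j(x_i-y_i)$ is a martingale in $j\ge m$, held constant after the last visit. Apply Ville's inequality and take a union bound over triples and $1\le m\le T$. Except with probability $SA(l-1)Te^{-\iota}$,

$$\sum_{i=m+1}^j(y_i-x_i)\ge-\iota\qquad\text{for all triples and all }1\le m\le j.\tag{9}$$

**Step 3: Optimism up to a constant.** Let $\theta_h=e^{-(l-h)/l}$. We claim that (9) implies

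$$W_h^k(s)\ge\theta_h\,g(u_h(s;U_k))\qquad\text{for all }k,\ s\text{ and }h\le l.\tag{10}$$

Equality holds at $h=l$. Assume the claim at step $h+1$, write $\theta=\theta_{h+1}$, and fix $(s,a)$. Let $q_i$ be the value of $J_h(s,a)$ after $i-1$ updates. The induction hypothesis gives

$$\log q_{i+1}-\log q_i\ge\eta(\theta y_i-q_i).$$

Suppose episode $k$ is preceded by $j\ge1$ visits to $(h,s,a)$. Let $m\le j$ be the last index with $q_m\ge\theta x_m$. Such an index exists because $q_1=1$.

Update $m$ lowers $\log q$ by at most $\eta$. For $m<i\le j$, we have $q_i<\theta x_i$. By (9),

$$\log q_{j+1}\ge\log q_m-\eta+\eta\theta\sum_{i=m+1}^j(y_i-x_i)\ge\log q_m-\eta(1+\iota)=\log q_m-\frac1l .$$

Since $U_k\subseteq U_{k_m}$, we obtain

$$J_h^k(s,a)=q_{j+1}\ge e^{-1/l}\theta x_m\ge\theta_h\,g(u_h(s,a;U_k)).$$

The resulting bound also holds when $j=0$, because the entry is then $1$. Maximizing over $a$ proves (10). In particular,

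$$W_1^k(s)\ge\frac\kappa e\,u_1(s;U_k).\tag{11}$$

**Step 4: Summation.** The weights $w_k=p_l/v_k$ lie in $(0,1]$, are nondecreasing, and are known before episode $k$. Summation by parts gives

$$\sum_{k\le n}w_k(\Phi_{k+1}-\Phi_k)=w_n\Phi_{n+1}-\sum_{k=2}^n(w_k-w_{k-1})\Phi_k\le\Phi_{n+1}.$$

Apply (5) to $Z_k=w_ku_1(s_1^k;U_k)$, which has $\mathbb E_kZ_k=p_l$. Together with (11) and (8), this yields

$$\frac\kappa e(\kappa p_ln-\iota)\le\sum_{k\le n}w_kW_1^k(s_1^k)\le p_l\sum_{k\le n}\frac{R_k}{v_k}+\Phi_{n+1}.$$

Since $e/\kappa^2<7$ and $1/\kappa<2$,

$$n\le7\sum_{k\le n}\frac{R_k}{v_k}+\frac{7\Phi_{n+1}+2\iota}{p_l}.$$

Now use (7). The total failure probability is at most $(SA(l-1)T+1)e^{-\iota}\le SAlTe^{-\iota}$. ∎

### B.4 Proof of Lemma 3

If $R_k=1$, then $v_k\ge p_l(s_l^k)$. Grouping these episodes by state gives $\sum_kR_k/v_k\le\Lambda\sum_sC_l(s)/p_l(s)$.

For the other bound, let $\rho\in\Omega_l$ attain $\varphi_l$, and put $r_k=\sum_{j\ge k}R_j$. Every visit counted by $r_k$ is to a state of $U_k$, so

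$$r_k\le\Lambda\sum_{s\in U_k}C_l(s)\le\Lambda\varphi_l\,\rho(U_k)\le\Lambda\varphi_lv_k .$$

Over the episodes with $R_k=1$, the numbers $r_k$ are distinct positive integers, each at most $\Lambda\varphi_l$. Also $v_k\ge p_l$. Hence

$$\sum_k\frac{R_k}{v_k}\le\int_0^{\Lambda\varphi_l}\min\Big\{\frac1{p_l},\frac{\Lambda\varphi_l}r\Big\}\,dr=\Lambda\varphi_l\log\frac e{p_l}.\qquad∎$$

## C Proofs of Minimax Optimality

### C.1 Proof of Theorem 2

Put $N=SAH$, and number the episodes of a whole run consecutively. If episode $k$ has target $(l,x)$, now write $R_k=\mathbf 1\{s_l^k=x\}$ and $v_k=p_l(x)$.

**Lemma 4.** *With probability at least $1-2N^2e^{-\iota}$, the number $n$ of episodes in a run of NAD-MB satisfies*

$$n\le6\sum_{k\le n}\frac{R_k}{v_k}+\mathcal O\Big(\frac{N\iota\log^2T}p\Big).$$

Given this lemma, we follow Section B.1. The correctness argument is unchanged. For $T\ge\max\{N,12\}$, Lemma 4 fails with probability at most $\beta/T$.

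Each episode with $R_k=1$ supplies a suffix to the copy of Algorithm 2 at its target. Outside the three failure events, the run therefore has length at most

$$F(T)=6\Lambda\sum_{h,s}\frac{C_h(s)}{p_h(s)}+\mathcal O\Big(\frac{N\iota\log^2T}p\Big).$$

Let $B_0$ be the expression inside $\mathcal O(\cdot)$ in Theorem 2. Then $B_0\ge N$, $\log B_0=\mathcal O(L)$, and $F(xB_0)=\mathcal O((1+\log x)^3B_0)$ for $x\ge1$. The same summation over runs completes the proof. ∎

### C.2 Proof of Lemma 4

For every triple $z=(h,s,a)$ with $h<H$, draw in advance an independent list of i.i.d. successors with law $P_z=P_h(\cdot\mid s,a)$. Navigation reads each list in order.

A *configuration* $\omega$ consists of a target $(l,x)$ and a vector $(n_z)_z$ whose entries are zero or powers of two not exceeding $T$. Together with the lists, it determines tables $W^\omega$ by (4). For fixed $\omega$, the table $W_{h+1}^\omega$ depends only on lists at steps after $h$. Let $\omega^k$ be the configuration of episode $k$.

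**Step 1: Optimism.** Fix a target $(l,x)$ and a triple $z=(h,s,a)$ with $h<l$. By (6) and Ville's inequality, except with probability $e^{-\iota}$,

$$\hat P_z\,g(u_{h+1}(\cdot;\{x\}))+\iota/n_z\ge g(u_h(s,a;\{x\}))\qquad\text{for all }n_z\ge1.$$

Take a union bound over the at most $SHN$ choices. Backward induction in (4) then gives $W_h^\omega\ge g(u_h(\cdot;\{x\}))$ for every configuration $\omega$ with target $(l,x)$. In particular,

$$\mathbb E_kW_1^{\omega^k}(s_1^k)\ge\kappa v_k.\tag{12}$$

**Step 2: Overestimation along chains.** For $z=(h,s,a)$ with $h<l$ and $n_z\ge1$, let $\mu$ and $\sigma^2$ be the mean and variance of $W_{h+1}^\omega$ under $P_z$. Let $\hat\mu=\hat P_zW_{h+1}^\omega$, and define

$$\xi_z(\omega)=n_z\,(\hat\mu-\mu-\sigma^2/3)_+ .$$

Set $\xi_z(\omega)=0$ in all other cases.

A variable $Y\in[0,1]$ with mean $\mu$ and variance $\sigma^2$ satisfies $\mathbb Ee^{(Y-\mu)/3}\le e^{\sigma^2/9}$, because $e^y\le1+y+y^2$ for $|y|\le1$. Also $e^{y_+}\le1+e^y$. So for fixed $\omega$, conditionally on the lists at steps after $h$, we have $\mathbb Ee^{\xi_z(\omega)/3}\le2$.

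Now fix an assignment $z\mapsto\omega_z$ of a configuration to each of the $N$ triples. Given the later lists, the variables $\xi_z(\omega_z)$ at one step are independent. Integrating out the lists at steps $1,2,\dots$ in that order gives

$$\mathbb E\exp\Big(\frac13\sum_z\xi_z(\omega_z)\Big)\le2^N .$$

Call an assignment a *chain* if its count vectors are totally ordered coordinatewise. A chain is specified by:

- an ordering of the triples along which the count vectors are nondecreasing, with at most $N^N$ choices;
- the targets, with at most $N^N$ choices;
- for each coordinate and each power of two up to $T$, the first position at which the coordinate is at least that power, or the fact that there is none.

There are thus at most $(N+1)^{N(\log_2T+3)}$ chains. By Markov's inequality and a union bound, except with probability $e^{-\iota}$, every chain satisfies

$$\sum_z\xi_z(\omega_z)\le\Xi:=3\big[N\log2+N(\log_2T+3)\log(N+1)+\iota\big]=\mathcal O(N\iota\log T).\tag{13}$$

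**Step 3: A drift inequality.** Let $\psi(w)=w+w^2$, which is increasing and $3$-Lipschitz on $[0,1]$. Suppose $a$ is greedy at $(h,s)$ and $n_z\ge1$. Then $W_h^\omega(s)\le\hat\mu+\iota/n_z$ and $P_z\psi(W_{h+1}^\omega)=\psi(\mu)+\sigma^2$. Hence

$$\psi(W_h^\omega(s))-P_z\psi(W_{h+1}^\omega)\le\frac{3\iota}{n_z}+3(\hat\mu-\mu)_+-\sigma^2\le\frac{3(\iota+\xi_z(\omega))}{n_z}.$$

The left side is also at most $2$. Let $d_z(\omega)$ be the minimum of $2$ and the right side, with $d_z(\omega)=2$ if $n_z=0$. Let $Y_k\in[0,2H]$ be the sum of $d_z(\omega^k)$ over the navigation triples of episode $k$.

Telescoping over that episode, and using (12) and $\psi(w)\ge w$, gives

$$\kappa v_k\le\mathbb E_k[2R_k+Y_k].\tag{14}$$

**Step 4: Summation.** First visits to triples contribute at most $2N$ to $\sum_kY_k$.

Fix $t\ge1$. Assign to each $z$ the configuration of the episode in which it is played with $t_z=t$, or $\omega^1$ if there is no such episode. Counts only increase during a run, so this assignment is a chain. These visits have $n_z\ge t/2$, so (13) gives

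$$\sum_kY_k\le2N+\sum_{t=1}^T\frac6t(N\iota+\Xi)=\mathcal O(N\iota\log^2T).$$

Multiply (14) by $p/v_k\le1$ and sum over $k$. Applying (5) to $pR_k/v_k$ and to $Y_k/(2H)$ yields

$$\kappa^2pn\le2p\sum_{k\le n}\frac{R_k}{v_k}+2\iota+\sum_{k\le n}Y_k+2H\iota .$$

Since $2/\kappa^2<6$, the claimed bound follows. The failure probability is at most $(SHN+3)e^{-\iota}\le2N^2e^{-\iota}$. ∎

### C.3 Proof of Theorem 3

**Test states.** Identify $\mathcal A$ with $\{1,\dots,A\}$, and let $q_0=1-2^{-1/M}$. Bernoulli's inequality and $1-e^{-x}\le x$ give $1/2\le Mq_0\le\log2$.

A *test state* at a step $j<H$ has parameters $\gamma_2,\dots,\gamma_A\in(0,1/4]$ and a set $I$ of at least two successors, one of which is called $s^+$. Action $a$ moves to $s^+$ with probability $q_a$, and otherwise moves uniformly to $I\setminus\{s^+\}$. Set $q_1=0$, and give action $1$ immediate reward $0$. For $a\ge2$, set

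$$q_a=1-(1/2+\gamma_a)^{1/M},\qquad r_j(s,a,s')=(4M)^a\big(\mathbf 1\{s'=s^+\}-q_0\big).$$

The total immediate reward of a batch for $a\ge2$ is positive exactly when the batch contains a transition to $s^+$. Its absolute value lies between $0.3(4M)^a$ and $M(4M)^a$, and $0.3(4M)^a>M(4M)^{a-1}$. So when two actions are compared by immediate reward, there are no ties, and the one with the larger index wins exactly when its batch contains a transition to $s^+$.

Since $q_a<q_0$, action $1$ has the largest expected immediate reward. It beats $a$ with probability $(1-q_a)^M=1/2+\gamma_a$.

The *alternative* for a test state and an action $a\ge2$ changes only $q_a$, to

$$q_a'=1-(1/2-\gamma_a)^{1/M}>q_0.$$

Now $a$ has the largest expected immediate reward. It beats each smaller index with probability $1/2+\gamma_a$, and each larger index $a'$ with probability $1/2+\gamma_{a'}$.

At every state that is not a test state, let $r_j=\mathbf 1\{a=1\}$. Define $f(\tau_{h:H})=\sum_{j\ge h}\epsilon^jr_j$. We consider only a base instance and its finitely many alternatives. For small enough $\epsilon>0$, in all of them, the first term of $f$ determines both the optimal action and the outcome of each of its duels.

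Since $f$ is additive, Assumption 1 holds. The gaps are those computed above at test states, and $1/2$ elsewhere. Shifting all $r_j$ by a constant and rescaling places $f$ in $[0,D]$ without changing these facts. Its values on other partial trajectories can be fixed arbitrarily. The same $f$ serves the base instance and all alternatives.

**Visits to a test state.** Concavity of $x^{1/M}$ gives

$$q_a'-q_a\le\frac{2\gamma_a}M(1/2-\gamma_a)^{1/M-1}\le\frac{8\gamma_a(1-q_a')}M .$$

Since $q_a'\ge1/(2M)$, the Bernoulli relative entropy satisfies

$$\mathrm{kl}(q_a,q_a')\le\frac{(q_a'-q_a)^2}{q_a'(1-q_a')}\le\frac{128\gamma_a^2}M .$$

We use the change-of-measure inequality of Kaufmann et al. (2016, Lemma 1) in the following form. Suppose two bandit models differ in one arm, whose laws $P$ and $P'$ are mutually absolutely continuous. Suppose an event determined at an almost surely finite stopping time has probability at least $1-\delta$ in the first model and at most $\delta$ in the second. Then the expected number of pulls of that arm in the first model is at least $\log(1/(2.4\delta))/\mathrm{KL}(P,P')$.

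Regard $\mu_0$ and the transition laws as arms. Oracle answers can be simulated from the common $f$, so they carry no further information. Apply the inequality to the event that the output is the optimal policy of the base instance, and sum over $a\ge2$. In the base instance, each test state $(j,s)$ satisfies

$$\mathbb E[\text{visits to }(j,s)]\ge\frac{C_j(s)}{128}\log\frac1{2.4\delta}.\tag{15}$$

**Part (a).** Put $m=\lfloor S/4\rfloor$ and $d=\lceil\log_AS\rceil$. At each step $j\le H-1$, designate $\min\{A^{j-1},m\}$ *corridor* states. At each step $d+2\le j\le H-1$, designate $m$ further states as test states, with all parameters equal to $\gamma$. The remaining states are *idle*, and each step has at least two of them.

The initial law gives mass $p_0$ to the single corridor state of step $1$, and spreads the rest uniformly over the idle states. The transitions are as follows.

- Idle states, and the corridor states of step $H-1$, move uniformly to the idle states of the next step.
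- At steps $j\le d$, corridor actions move deterministically to corridor states, so that every corridor state of step $j+1$ can be reached.
- At steps $d+1\le j\le H-2$, action $1$ moves from corridor state $i$ to test state $i$. The other actions move to corridor state $i$.
- For a test state, $I$ is the set of idle states of the next step.

In the base instance and all alternatives, corridor and test states have reachability $p_0$, and idle states have reachability at least $(1-p_0)/S\ge p_0$. All these instances therefore belong to the stated class.

An episode visits at most one test state, and can do so only if it starts in the corridor. The decision to play an episode precedes its initial state, so the expected total number of test visits is at most $p_0\mathbb E[K]$.

There are $m(H-d-2)\ge SH/16$ test states, each with $C_j(s)\ge AM/(2\gamma^2)$. Summing (15) proves (a).

**Part (b).** Make every state $s$ at step $h$ a test state, with parameters $\gamma(s,a)$ and $I=\mathcal S$. Let all later transitions be uniform. The base instance and all alternatives satisfy Assumptions 1 and 2.

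We may assume $\mathbb E[K]<\infty$. Define $\rho(s)=\mathbb E[\text{visits to }(h,s)]/\mathbb E[K]$. This is a mixture of the step-$h$ laws of the policies played, so $\rho\in\Omega_h$. By (15),

$$\mathbb E[K]\ge\frac1{128}\log\frac1{2.4\delta}\cdot\max_s\frac{C_h(s)}{\rho(s)}\ge\frac{\varphi_h}{128}\log\frac1{2.4\delta}.\qquad∎$$
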